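# A short proof of the A³CS modularity guarantee in large power-law networks with exponent above two

Claude

*Autonomous unpublished manuscript*

**Abstract** Dinh, Nguyen, Alim and Thai showed that their adaptive algorithm A³CS achieves modularity at least $\zeta(\gamma)/\zeta(\gamma-1)-\epsilon$ in every sufficiently large snapshot of a dynamic network whose degrees follow the $P(\alpha,\gamma)$ power law with $\gamma>2$. We give a shorter, self-contained proof. In these networks the square of the maximum degree is negligible against the number of edges, so every partition into stars has a negligible penalty term. The proof uses neither the second moment of the degrees nor the fact that followers have low degree. It covers every degree threshold $d_0\ge 2/\epsilon$, including $d_0=\infty$. We read the algorithm as cancelling a follower's link when the underlying edge is deleted. The published pseudocode omits this step, and we show that the theorem fails without it.

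**Keywords** Modularity · Power-law networks · Adaptive algorithm · Star forest

## 1 Introduction

Large networks often have heavy-tailed degrees, split into communities, and change over time. Modularity is the usual score for a division into communities, and maximizing it is NP-hard (Brandes et al. 2008). It is therefore notable that a local rule can maintain a provably good division while the network changes.

Such a rule is the algorithm A³CS of Dinh et al. (2013a), in which a node of degree at most a threshold $d_0$ may "follow" one of its neighbors. Their main theorem concerns sufficiently large $P(\alpha,\gamma)$ networks with $\gamma>2$. It states that, for a suitable constant $d_0$, the modularity of the output is at least $\zeta(\gamma)/\zeta(\gamma-1)-\epsilon$.

The published proof starts from three invariants of the node labels, which are explained informally. It counts followers against leaders, bounds the volume of each community in terms of $d_0$ and its leader's degree, and sums the squares of these bounds over the degree distribution.

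In this paper we replace that calculation by one observation. When $\gamma>2$, the maximum degree $\Delta$ and the number of edges $m$ satisfy $\Delta^2=o(m)$. Hence *every* star has negligible volume, whatever the degrees of its nodes. Since A³CS outputs stars, the definition of the modularity $Q$ gives at once

$$2mQ\ \ge\ \#\{\text{nodes of degree between } 1 \text{ and } d_0\}-2\Delta^2,$$

and the theorem follows. The second-moment sum, the count of followers against leaders, and the invariant that followers have low degree all drop out. We prove in full the two facts about the algorithm that remain. Because the error term does not involve $d_0$, the result holds uniformly for all $d_0\ge2/\epsilon$.

One point of interpretation is needed. The published proof treats each link from a follower to its leader as an edge of the current network, but the pseudocode does not say what happens when that edge is deleted. We discard the link. The Remarks in Sect. 4 show that the theorem is false if it is kept.

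**Related work.** The algorithm, and the idea of crediting each low-degree node with an internal edge, belong to Dinh et al. (2013a,b). They build on Dinh and Thai (2011), who attached degree-one nodes to their neighbors and also estimated the penalty by a second moment. Dinh and Thai (2013) obtained the same zeta ratio for static networks. We know that paper through the account of Kawase et al. (2016) and have not compared proofs with it.

Bounding the penalty by the largest volume of a community is standard. Prokhorenkova et al. (2017, Theorem 6) do so after cutting a spanning tree into pieces. For connected graphs of average degree $\bar d$ and sublinear maximum degree, they show that the optimal modularity is at least $2/\bar d-o(1)$. Lichev and Mitsche (2020, Lemma 2.4) treat disconnected graphs of bounded degree similarly. Agdur et al. (2023) use bisections to prove a bound of order $\bar d^{-1/2}$ under conditions on the degrees. These results concern the optimal partition and do not bound the output of A³CS.

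**Organization.** Sect. 2 fixes notation. Sect. 3 describes the algorithm and proves the only lemma. Sect. 4 proves the guarantee and a variant for other sparse networks, and Sect. 5 concludes.

## 2 Preliminaries

### 2.1 Network model

A network is a simple undirected graph with $n$ nodes, $m$ edges and adjacency matrix $(A_{ij})$. Node $i$ has degree $k_i$, and $\Delta$ is the largest degree. The *volume* of a set of nodes is the sum of their degrees.

### 2.2 Community structure and quality measurement

A community structure $\mathcal C$ is a partition of the nodes. Put $\delta_{ij}=1$ if $i$ and $j$ lie in the same part, and $\delta_{ij}=0$ otherwise. When $m\ge1$, the *modularity* of $\mathcal C$ (Newman 2006) is

$$Q(\mathcal C)=\frac1{2m}\sum_{i,j}\Big(A_{ij}-\frac{k_ik_j}{2m}\Big)\delta_{ij}.\tag{1}$$

This is the fraction of edges inside communities minus a nonnegative penalty, so $Q\le1$.

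### 2.3 Dynamic networks and adaptive approximation

A dynamic network is a sequence of snapshots $G^{(0)},G^{(1)},\dots$. A node of $G^{(t)}$ is *affected* at time $t$ if it is new or has gained or lost an edge since time $t-1$. At time $0$ all nodes are new.

An adaptive algorithm computes a partition $\mathcal C^{(t)}$ of $G^{(t)}$ from its previous state and the changes. It achieves *approximation factor* $\rho$ at time $t$ if $Q(\mathcal C^{(t)})\ge\rho\,Q^{(t)}_{\rm opt}$, where $Q^{(t)}_{\rm opt}$ is the largest modularity of a partition of $G^{(t)}$.

## 3 The algorithm A³CS

### 3.1 Algorithm description

Fix a threshold $d_0\in\{1,2,\dots\}\cup\{\infty\}$, and call node $i$ *low* if $1\le k_i\le d_0$. The state of the algorithm is a set of arrows, initially empty, where $i\to j$ means that $i$ follows $j$. The tail of an arrow is a *follower* and its head is a *leader*. A node on no arrow is *free*. These are the three labels of Dinh et al. (2013a), with "free" for "unlabeled".

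```
Round t
1  discard every arrow whose edge has been deleted
2  for each affected node i:
3      if i is low and free: FOLLOW_NEIGHBOR(i)
4      else if k_i > d_0 and i is a follower: UNFOLLOW(i)
5  return the connected components of the arrows,
   with free nodes as singletons

FOLLOW_NEIGHBOR(i)
   choose a neighbor j of i, a non-follower if there is one
   if j is a follower: UNFOLLOW(j)
   add the arrow i → j

UNFOLLOW(u)
   remove the arrow u → v
   if v is now free and low: add the arrow v → u
```

Round $0$ is the procedure A-Base of the source, and each later round is A-Adaptive. Line 1 is the convention discussed in Sect. 1. Our arguments hold for any scanning order and any permitted choice of $j$, so they cover the sorted order and the random choices of the source.

**Lemma 1** *At the end of each round $t$:*

(a) *the arrows form node-disjoint stars in $G^{(t)}$, with every arrow pointing to the center of its star;*

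(b) *no low node is free.*

*Proof* (a) Line 1 leaves only arrows that lie on edges of $G^{(t)}$. The star structure survives removing an arrow, and it survives adding an arrow along an edge from a free node to a non-follower. Every addition is of this kind. Indeed, a follower lies on just one arrow, so in UNFOLLOW$(u)$ both $u$ and $v$ are free when $v\to u$ is added. That call always leaves $u$ a non-follower and touches no node that was free before it. So when FOLLOW_NEIGHBOR adds $i\to j$, node $i$ is still free and $j$ is not a follower.

(b) A pass through the loop never frees a low node. For when it removes $u\to v$, node $v$ gets a new arrow if it is low and has no other. Node $u$ either is not low (line 4) or gets a new arrow from FOLLOW_NEIGHBOR. It therefore suffices that each low node has an arrow at some point between passes, or just before or after the loop. An affected low node has one after its own pass. An unaffected low node was low in the previous round, so by induction it has an arrow, which survives line 1. ∎

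### 3.2 Time complexity

If each node stores its number of followers, UNFOLLOW takes constant time and FOLLOW_NEIGHBOR$(i)$ takes time $O(k_i)$. Line 1 costs constant time per deleted edge. An update is thus linear in the number of changes plus the total degree of the affected nodes, for every $d_0$.

## 4 Adaptive approximation factor in scale-free networks

### 4.1 Networks with power-law degree sequences

As in the source, a $P(\alpha,\gamma)$ network (Aiello et al. 2000) has exactly $\lfloor e^\alpha/k^\gamma\rfloor$ nodes of degree $k$ for each $k\ge1$, and no other nodes. Write $\zeta(s)=\sum_{k\ge1}k^{-s}$. For $\gamma>2$ we have $e^\alpha-1<n\le\zeta(\gamma)e^\alpha$, so large $\alpha$ means large $n$.

**Theorem 1** *Let $\gamma>2$ and $0<\epsilon<1$. There is an $\alpha_0=\alpha_0(\gamma,\epsilon)$ with the following property. If A³CS, as given in Sect. 3.1, is run with any $d_0\ge2/\epsilon$, then at every time $t$ at which $G^{(t)}$ is a $P(\alpha,\gamma)$ network with $\alpha\ge\alpha_0$,*

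$$Q(\mathcal C^{(t)})\ \ge\ \frac{\zeta(\gamma)}{\zeta(\gamma-1)}-\epsilon .$$

*In particular, A³CS achieves this approximation factor at all such times.*

*Proof* Let $\ell$ be the number of low nodes and $K$ the largest volume of a community. By Lemma 1, every low node has a neighbor in its own community. So (1) and $\sum_ik_i=2m$ give

$$2mQ=\sum_i\sum_jA_{ij}\delta_{ij}-\sum_i\frac{k_i}{2m}\sum_jk_j\delta_{ij}\ \ge\ \ell-K.\tag{2}$$

A star has at most $\Delta+1$ nodes, so $K\le\Delta(\Delta+1)\le2\Delta^2$.

Put $x=e^\alpha$ and $d=\lceil2/\epsilon\rceil\le d_0$. Since $\sum_{k>d}k^{-\gamma}<1/d\le\epsilon/2$, the degree sequence gives

$$\Delta\le x^{1/\gamma},\qquad 2m\le\zeta(\gamma-1)x,\qquad \ell\ge\sum_{k\le d}\Big(\frac{x}{k^{\gamma}}-1\Big)\ge\Big(\zeta(\gamma)-\frac\epsilon2\Big)x-d .$$

As $\gamma>2$, we have $d+2x^{2/\gamma}\le\epsilon x/2$ once $\alpha$ is large in terms of $\gamma$ and $\epsilon$. Then $\ell-K\ge(\zeta(\gamma)-\epsilon)x>0$, and (2) yields

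$$Q\ \ge\ \frac{\zeta(\gamma)-\epsilon}{\zeta(\gamma-1)}\ \ge\ \frac{\zeta(\gamma)}{\zeta(\gamma-1)}-\epsilon .$$

The last claim follows from $0<Q\le Q^{(t)}_{\rm opt}\le1$. ∎

Taking $d_0=\infty$ gives one algorithm, with no parameter, whose modularity on these networks is at least $\zeta(\gamma)/\zeta(\gamma-1)-o(1)$. The published estimate does not reach this case for $2<\gamma\le3$. Its error term has order $d_0^2n^{1/\gamma-1}$, which does not tend to zero at $d_0=\Delta$.

### 4.2 Relaxed power-law network models

This subsection is not needed for Theorem 1. It shows that inequality (2) also handles sparse networks with larger hubs, where the low degree of followers does matter.

**Theorem 2** *Let $0<\epsilon<1$ and $c>0$, and run A³CS, as given in Sect. 3.1, with a finite $d_0\ge2/\epsilon$. If $G^{(t)}$ has no isolated nodes, $1\le m\le cn$ and $\Delta\le\epsilon m/(d_0+1)$, then $Q(\mathcal C^{(t)})\ge\frac1{2c}-\epsilon$.*

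*Proof* Only low nodes are ever made followers. A follower whose degree rises above $d_0$ is affected, so it has stopped following by the end of its pass. Hence all followers are low at the end of each round, and $K\le(d_0+1)\Delta\le\epsilon m$.

At most $2m/(d_0+1)\le\epsilon m$ nodes have degree above $d_0$, so $\ell\ge n-\epsilon m$. Inequality (2), which used only Lemma 1, now gives $Q\ge n/(2m)-\epsilon\ge\frac1{2c}-\epsilon$. ∎

For small $\epsilon$ this exceeds the constant $(2c-1)/(4c^2)$ in Theorem 2 of Dinh et al. (2013a), though our threshold is larger than their $\lfloor2c\rfloor$.

**Remarks.** Theorem 1 fails without line 1. Let $G^{(0)}$ be a large $P(\alpha,3)$ network and put $x=e^\alpha$. Obtain $G^{(1)}$ by permuting the names of the degree-one nodes uniformly at random. No degree changes, so without line 1 the algorithm does nothing in round $1$, and $\mathcal C^{(1)}=\mathcal C^{(0)}$.

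At least $\lfloor x\rfloor/2$ edges have an end of degree one. They make up a fraction at least $1/\zeta(2)-o(1)>0.607$ of all edges. Given the image of its other end, such an edge lands inside an old community with probability at most $(\Delta+1)/(\lfloor x\rfloor-1)=o(1)$. So some permutation gives $Q(\mathcal C^{(1)})<0.4$, whereas $\zeta(3)/\zeta(2)>0.73$.

## 5 Conclusion

The guarantee of A³CS in large $P(\alpha,\gamma)$ networks with $\gamma>2$ comes from two facts. The algorithm keeps every low node in a star with at least one edge, provided that links on deleted edges are dropped. And no star in such a network has enough volume to affect the penalty. The degree threshold plays no part in the second fact and can be removed altogether.
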